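\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{growth}{Growth Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A short proof of the ergodicity of the zigzag process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bierkens, Roberts and Zitt showed that the zigzag process converges in total variation to its target from every initial state, even when the switching rates are minimal. We give a short, self-contained proof, which neither steers the process between prescribed states nor uses Meyn--Tweedie theory. A time reversal inequality shows that every component of the velocity flips almost surely. Convergence then follows from the monotonicity of the $L^2$ norm and the connectedness of $\R^d$. The proof needs less than the original one: the potential is only $\mathcal C^1$, it need not have a nondegenerate local minimum, and it may grow more slowly.
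\end{abstract}

\section{Introduction}

\subsection{Motivation}

Piecewise deterministic Markov processes provide nonreversible algorithms for Markov chain Monte Carlo. One of the basic examples is the zigzag process \cite{BFR}, whose velocity lies in $\{-1,1\}^d$ and changes sign one component at a time. It is usually run with the smallest switching rates that preserve the target distribution. These rates vanish on large regions, so convergence to the target is not evident.

Convergence was proved by Bierkens, Roberts and Zitt \cite[Theorem 1]{BRZ}. They first show that any state can be reached from any other. To do so they solve the control problem for Gaussian targets, transfer the solution to a neighbourhood of a nondegenerate local minimum, construct trajectories that flip all components, and analyse the communication classes. They then exclude escape to infinity by induction on the dimension, and conclude through the theory of $T$-processes and Harris recurrence \cite{MT}.

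We know of no other proof in this generality. The recent survey \cite{Survey} refers to \cite{BRZ} for the result, the ergodic theorem for the sticky zigzag process \cite{Sticky} is derived from it, and irreducibility of the discrete zigzag walk is treated in \cite{Mon} for a restricted class of potentials, using notions from \cite{BRZ}. The general convergence criterion of Forr\'e \cite{Forre} avoids Harris theory, but one must first show that the law of the process asymptotically dominates the target, which is again a question of reachability.

The purpose of this paper is to show that the control problem, the induction and the general theory can all be dispensed with.

\subsection{Preliminaries}

Let $E=\R^d\times\{-1,1\}^d$, with points $z=(x,\theta)$, and let $F_i\theta$ be $\theta$ with the sign of its $i$th component changed. Throughout, the \emph{potential} $U\in\mathcal C^1(\R^d)$ satisfies $\int e^{-U}dx<\infty$, and we write $U(z)=U(x)$. The \emph{switching rates} $\lambda_1,\dots,\lambda_d:E\to[0,\infty)$ are continuous and satisfy
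\begin{equation}\label{eq:rates}
\lambda_i(x,\theta)-\lambda_i(x,F_i\theta)=\theta_i\partial_iU(x).
\end{equation}
Hence the \emph{excess rates} $\gamma_i(x,\theta)=\lambda_i(x,\theta)-(\theta_i\partial_iU(x))_+$ are nonnegative. The rates are \emph{canonical} if all $\gamma_i$ vanish.

The zigzag process $Z_t=(X_t,\Theta_t)$ moves according to $\dot X_t=\Theta_t$, and $\Theta_t$ jumps to $F_i\Theta_t$ at rate $\lambda_i(Z_t)$. Its speed is bounded and the rates are locally bounded, so it makes finitely many jumps in finite time. We write $\P_z$ for its law when $Z_0=z$, and $P_t(z,\cdot)$ for its transition kernel. The \emph{target} $\pi$ is the probability measure proportional to $e^{-U(z)}dz$, where $dz$ is the product of Lebesgue measure and counting measure. Every nonempty open set has positive $\pi$-measure. We set $\|\mu-\mu'\|_{\mathrm{TV}}=\sup_A|\mu(A)-\mu'(A)|$.

\subsection{Where the difficulty lies}

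With canonical rates, a component can flip only while its motion increases $U$. Two examples from \cite[Section 1.3]{BRZ} show what any proof has to exclude. If $e^{-U}$ has a flat ridge along a diagonal, the process may follow it forever without flipping. So some growth of $U$ is needed, and it will be used in Proposition~\ref{prop:flip}. For $U(x)=\max(|x_1|,|x_2|)$ both components keep flipping, but the process can never change its sense of rotation. Here the rates are discontinuous, and their continuity will be used in Lemma~\ref{lem:small}.

\subsection{Main results}

The first two conditions below are weaker than the conditions with the same numbers in \cite{BRZ}, and the third is unchanged.

\begin{growth}\label{gc1}
$U(x)\to\infty$ as $|x|\to\infty$.
\end{growth}

\begin{growth}\label{gc2}
$U(x)-(d-1)\ln|x|\to\infty$ as $|x|\to\infty$.
\end{growth}

\begin{growth}\label{gc3}
$U\in\mathcal C^2$ and, as $|x|\to\infty$,
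\[
\frac{\max(1,\|\operatorname{Hess}U(x)\|)}{|\nabla U(x)|}\to0,
\qquad \frac{|\nabla U(x)|}{U(x)}\to0 .
\]
\end{growth}

\begin{theorem}[Ergodicity]\label{thm:main}
Under Growth Condition~\ref{gc2},
\[
\lim_{t\to\infty}\|P_t(z,\cdot)-\pi\|_{\mathrm{TV}}=0\qquad\text{for every }z\in E .
\]
\end{theorem}

This contains \cite[Theorem 1]{BRZ}, which assumes that $U$ is $\mathcal C^3$, has a nondegenerate local minimum, and satisfies $U(x)\ge c\ln|x|-c'$ for some $c>d$.

The other principal results of \cite{BRZ} follow from Theorem~\ref{thm:main}, again without the third derivative or the nondegenerate minimum. In particular, reachability \cite[Theorem 4]{BRZ} becomes a consequence of ergodicity.

\begin{corollary}[Law of large numbers]\label{cor:lln}
Under Growth Condition~\ref{gc2} the process is positive Harris recurrent. If $z\in E$, $g\in L^1(\pi)$ and $s\mapsto g(Z_s)$ is $\P_z$-a.s.\ locally integrable, then $T^{-1}\int_0^Tg(Z_s)\,ds\to\pi(g)$, $\P_z$-a.s.
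\end{corollary}

\begin{corollary}[Reachability]\label{cor:reach}
Under Growth Condition~\ref{gc1}, any state can be joined to any other by a zigzag trajectory that flips a component only where the corresponding rate is positive.
\end{corollary}

\begin{corollary}[Exponential ergodicity and functional central limit theorem]\label{cor:exp}
Assume Growth Condition~\ref{gc3} and that the excess rates are bounded. Then there are $c>0$ and $M:E\to[0,\infty)$ with $\|P_t(z,\cdot)-\pi\|_{\mathrm{TV}}\le M(z)e^{-ct}$ for all $z$ and $t$. Moreover, let $g$ be measurable with $|g|\le ke^{\beta U}$, where $k>0$ and $0\le\beta<1/2$. Then there is $\sigma_g\in[0,\infty)$ such that, for any initial law, the processes
\[
t\mapsto n^{-1/2}\int_0^{nt}\bigl(g(Z_s)-\pi(g)\bigr)\,ds
\]
converge in law in $D[0,1]$ to $\sigma_g$ times a standard Brownian motion.
\end{corollary}

\subsection{Strategy}

The proof of Theorem~\ref{thm:main} has two steps.

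In Section~\ref{sec:flip} we show that every component flips almost surely. As long as some components have not flipped, the process is confined to a slice of $E$ that recedes to infinity at constant speed. By time reversal, a density bounded by $e^{-U}$ on this slice stays bounded by $e^{-U}$. At time $t$ the accessible part of the slice has volume $O(t^{d-1})$, and there $e^{-U}=o(t^{1-d})$. So no mass can stay on the slice forever.

In Section~\ref{sec:erg} we deduce that the laws of the process started from nearby states have a common part. The $L^2(\pi)$ norm of the density of $Z_t$ is nonincreasing, so its decrements tend to zero, and this forces the density to become locally constant. By connectedness it becomes constant.

Section~\ref{sec:cons} proves the corollaries and is not needed for the theorem.

Several ingredients come from earlier work. Control sequences, their reversal and the study of frozen components appear in \cite{BRZ}, as does an open-and-closed argument, applied there to communication classes. Lemmas~\ref{lem:ac} and~\ref{lem:small}(a) are versions of \cite[Lemmas 7 and 8]{BRZ}, in the line of \cite{BH,BLMZ}; we prove them by linear algebra. Identity \eqref{eq:reversal} is the pathwise form of the skew detailed balance of lifted samplers \cite{DHN,AL}. Proving convergence through a monotone functional of the density is classical \cite{Renyi,Foguel}, and so is the link between continuous components, connectedness and irreducibility \cite{TT}. Related convergence criteria are found in \cite{PR,Forre}, and the truncation that ends our proof is also used in \cite{Forre}. What we add is the inequality on slices (Lemma~\ref{lem:sub}), the almost sure flipping that it yields, and the observation that this is enough for ergodicity.

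\section{Flippability}\label{sec:flip}

\subsection{Control sequences and slices}

A \emph{control} of duration $t>0$ is a list $u=(s_1,\dots,s_m;i_1,\dots,i_m)$ of times $0<s_1<\dots<s_m<t$ and indices in $\{1,\dots,d\}$, with $m\ge0$. Put $I(u)=\{i_1,\dots,i_m\}$. From $z=(x,\theta)$, the control defines a trajectory $(x(s),\theta(s))_{0\le s\le t}$ that flips component $i_k$ at time $s_k$. Its successive velocities are $\theta^0=\theta$ and $\theta^k=F_{i_k}\theta^{k-1}$, and its end point is $\Phi_u(z)=(x(t),\theta^m)$, where
\begin{equation}\label{eq:end}
x(t)=x+t\theta^m+\sum_{k=1}^m s_k(\theta^{k-1}-\theta^k),
\qquad \theta^{k-1}-\theta^k=\pm2e_{i_k}.
\end{equation}
Define the \emph{weight}
\[
w(z,u)=\prod_{k=1}^m\lambda_{i_k}\bigl(x(s_k),\theta^{k-1}\bigr)\,
\exp\Bigl(-\int_0^t\sum_{i=1}^d\lambda_i(x(s),\theta(s))\,ds\Bigr),
\]
and call $u$ \emph{admissible} from $z$ if $w(z,u)>0$. On the controls of duration $t$, let $du$ be counting measure in $m$ and the indices, and Lebesgue measure in the times. Multiplying the conditional densities of the successive jumps shows that, under $\P_z$, the control followed by the process on $[0,t]$ has law $w(z,u)\,du$. In particular $\int w(z,u)\,du=1$. This holds for any continuous nonnegative rates, whether or not they satisfy \eqref{eq:rates}.

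For $t\in[0,\infty]$, let $I_t$ be the set of components that the process has flipped at least once by time $t$.

\begin{definition}[Slices]
Let $S\subset\{1,\dots,d\}$. An \emph{$S$-slice} is a set $H\subset E$ obtained by prescribing the values $(x_j,\theta_j)$ for all $j\notin S$. We write $H^t$ for the slice with prescribed values $(x_j+t\theta_j,\theta_j)$. Being a copy of $\R^S\times\{-1,1\}^S$, a slice carries its own product $dz$ of Lebesgue and counting measure (a unit mass if $S=\emptyset$). We denote by $\mu_H$ the measure $e^{-U(z)}dz$ on $H$.
\end{definition}

If $Z_0\in H$ and $I_t\subset S$, then $Z_t\in H^t$. For $S=\{1,\dots,d\}$ the only slice is $E$, and $\mu_E$ is a multiple of $\pi$.

\begin{lemma}[Absolute continuity]\label{lem:ac}
If $H$ is an $S$-slice and $z\in H$, the measure $\P_z[Z_t\in\cdot\,,\ I_t=S]$ is absolutely continuous with respect to $\mu_{H^t}$.
\end{lemma}

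\begin{proof}
Fix one of the countably many index sequences with $\{i_1,\dots,i_m\}=S$. By \eqref{eq:end}, $(s_1,\dots,s_m)\mapsto(x_j(t))_{j\in S}$ is the restriction of an affine map from $\R^m$ onto $\R^S$. The preimage of a null set under such a map is null.
\end{proof}

\subsection{Time reversal}

\begin{lemma}[Subinvariance on slices]\label{lem:sub}
For every $S$-slice $H$, every $t>0$ and every Borel set $A\subset H^t$,
\[
\int_H\P_z[Z_t\in A,\ I_t\subset S]\,\mu_H(dz)\le\mu_{H^t}(A).
\]
In particular, $\pi$ is invariant.
\end{lemma}

\begin{proof}
Let $R(x,\theta)=(x,-\theta)$, and let $w^*$ be the weight associated with the rates $\lambda_i^*(x,\theta)=\lambda_i(x,-F_i\theta)$. Given $z$ and a control $u$ of duration $t$, put $z'=\Phi_u(z)$ and $u^*=(t-s_m,\dots,t-s_1;i_m,\dots,i_1)$. From $Rz'$, the control $u^*$ retraces the trajectory of $u$ backwards. At $x(s_k)$ it flips with rate
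\[
\lambda^*_{i_k}(x(s_k),-\theta^k)=\lambda_{i_k}(x(s_k),\theta^{k-1}),
\]
so the products in $w(z,u)$ and $w^*(Rz',u^*)$ agree. By \eqref{eq:rates}, the total rates differ by
\[
\sum_i\lambda_i(x,\theta)-\sum_i\lambda_i^*(x,-\theta)=\langle\theta,\nabla U(x)\rangle,
\]
whose integral along the trajectory is $U(z')-U(z)$. Therefore
\begin{equation}\label{eq:reversal}
e^{-U(z)}w(z,u)=e^{-U(z')}w^*(Rz',u^*).
\end{equation}

For fixed $u$ with $I(u)\subset S$, the map $\Phi_u:H\to H^t$ permutes the velocities and, for each velocity, translates the positions. It is thus a bijection preserving $dz$. By \eqref{eq:reversal} and Fubini's theorem, the integral in the statement equals
\[
\int_A\Bigl(\int_{I(u)\subset S}w^*(Rz',u^*)\,du\Bigr)\,\mu_{H^t}(dz').
\]
The inner integral is at most $1$, since $u\mapsto u^*$ preserves $du$. This proves the inequality. For $H=E$ it reads $\pi P_t\le\pi$, and both sides have mass one.
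\end{proof}

\subsection{Every component flips}

\begin{proposition}\label{prop:flip}
Under Growth Condition~\ref{gc2}, $\P_z[I_\infty=\{1,\dots,d\}]=1$ for every $z\in E$.
\end{proposition}

\begin{proof}
Fix $S$ with $|S|\le d-1$ and let $q(z)=\P_z[I_\infty\subset S]$. We first show that $q=0$ $\mu_H$-almost everywhere, for every $S$-slice $H$. Let $B$ be the part of $H$ where $\|x\|_\infty\le r$. If $Z_0\in B$ and $I_t\subset S$, then some coordinate has moved by exactly $t$, so $Z_t$ lies in
\[
A_t=\{(x,\theta)\in H^t:\ t-r\le\|x\|_\infty\le t+r\}.
\]
Lemma~\ref{lem:sub} gives
\[
\int_Bq\,d\mu_H\le\mu_{H^t}(A_t)\le\bigl(4(t+r)\bigr)^{|S|}\sup_{|x|\ge t-r}e^{-U(x)} .
\]
By the growth condition the right side tends to $0$ as $t\to\infty$. Since $r$ is arbitrary, the claim follows.

Now let $z$ be any point and $H$ the $S$-slice containing it. For each integer $n\ge1$, the Markov property, Lemma~\ref{lem:ac} and the claim for $H^n$ give
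\[
\P_z[I_n=I_\infty=S]=\E_z\bigl[\1_{\{I_n=S\}}\,q(Z_n)\bigr]=0 .
\]
On every path $I_n=I_\infty$ for some $n$, so $\P_z[I_\infty=S]=0$.
\end{proof}

\section{Ergodicity}\label{sec:erg}

Growth Condition~\ref{gc2} is assumed throughout this section.

\subsection{Continuous components}

A set $W\subset E$ is \emph{small} if there are a time $t>0$ and a nonzero measure $\nu$ such that $P_t(z,\cdot)\ge\nu$ for all $z\in W$.

\begin{lemma}[Small neighbourhoods]\label{lem:small}
\leavevmode
\begin{itemize}
\item[(a)] Every point of $E$ lies in a small open set.
\item[(b)] If $\lambda_i(x,\theta)>0$, some small open set contains both $(x,\theta)$ and $(x,F_i\theta)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $z=(x,\theta)$. By Proposition~\ref{prop:flip}, some control $u$ with $I(u)=\{1,\dots,d\}$ is admissible from $z$. Let $t$ be its duration, $\mathbf s\in\R^m$ its vector of times, and $(y,\eta)=\Phi_u(z)$. Keep $\theta$ and the indices fixed, and replace $x,t,\mathbf s$ by $x',t',\mathbf s'$. By continuity of the rates, the weight stays above a positive constant for $(x',t')$ near $(x,t)$ and $\mathbf s'$ in a ball $B$ centred at $\mathbf s$. By \eqref{eq:end} the final position is
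\[
y+\bigl[(x'-x)+(t'-t)\eta\bigr]+D(\mathbf s'-\mathbf s),
\]
where $D:\R^m\to\R^d$ is a fixed linear surjection. By Fubini's theorem on $\ker D\oplus(\ker D)^\perp$, the image of Lebesgue measure on $B$ under $\mathbf s'\mapsto D(\mathbf s'-\mathbf s)$ dominates a positive multiple of Lebesgue measure on some ball $B(0,2\rho)$. The bracket has norm less than $\rho$ when $(x',t')$ is close enough to $(x,t)$. Hence there are an open set $W\ni z$ and $\eps\in(0,t)$ such that
\begin{equation}\label{eq:minor}
P_{t'}(z',\cdot)\ge\nu\qquad\text{for all }z'\in W\text{ and }|t'-t|\le\eps,
\end{equation}
where $\nu$ is a positive multiple of Lebesgue measure on $B(y,\rho)\times\{\eta\}$.

(b) Take $W,t,\eps,\nu$ as in \eqref{eq:minor} for the point $(x,F_i\theta)$. After decreasing $\eps$, we can find an open set $W'\ni(x,\theta)$ from which all controls $(s_1;i)$ of duration $\eps$ end in $W$ and have weight bounded away from zero. So $P_\eps(z',W)\ge p$ on $W'$, for some $p\in(0,1]$. Applying \eqref{eq:minor} with $t'=t-\eps$ gives $P_t(z',\cdot)\ge p\nu$ on $W'$. The same bound holds on $W$, so $W\cup W'$ is small.
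\end{proof}

\subsection{Convergence of bounded densities}

Let $f_0$ be a probability density with respect to $\pi$, bounded by a constant $C$. By invariance $(f_0\pi)P_t\le C\pi$, so $(f_0\pi)P_t=f_t\pi$ for some Borel function $f_t:E\to[0,C]$.

\begin{lemma}[Densities flatten on small sets]\label{lem:flat}
For every small open set $W$ there are numbers $a_t\in[0,C]$ such that $\int_W(f_t-a_t)^2\,d\pi\to0$ as $t\to\infty$.
\end{lemma}

\begin{proof}
For all $s,t\ge0$ we have $\pi(f_t\,P_sf_{t+s})=\pi(f_{t+s}^2)$, because $(f_t\pi)P_s=f_{t+s}\pi$. Expanding the square and using invariance, we obtain
\[
\iint\bigl(f_t(z)-f_{t+s}(z')\bigr)^2P_s(z,dz')\,\pi(dz)=\pi(f_t^2)-\pi(f_{t+s}^2).
\]
Thus $\pi(f_t^2)$ is nonincreasing and has a limit, so the right side tends to $0$ as $t\to\infty$. Choose $s$ and $\nu\neq0$ with $P_s(z,\cdot)\ge\nu$ on $W$, and put $a_t=\nu(f_{t+s})/\nu(E)$. By Jensen's inequality the left side is at least $\nu(E)\int_W(f_t-a_t)^2\,d\pi$.
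\end{proof}

\begin{proposition}\label{prop:L2}
As $t\to\infty$, $f_t\to1$ in $L^2(\pi)$.
\end{proposition}

\begin{proof}
Fix the numbers $a_t$ given by Lemma~\ref{lem:flat} for one nonempty small open set. Call an open set $O$ \emph{good} if $\int_O(f_t-a_t)^2\,d\pi\to0$, and let $G\ne\emptyset$ be the union of the good sets.

Any small open set $W$ that meets $G$ is good. Indeed, let $b_t$ be the numbers given by Lemma~\ref{lem:flat} for $W$, and let $O$ be a good set meeting $W$. Both $f_t-a_t$ and $f_t-b_t$ tend to $0$ in $L^2(W\cap O,\pi)$, and $\pi(W\cap O)>0$, so $a_t-b_t\to0$.

By Lemma~\ref{lem:small}(a), the open set $G$ is therefore closed. Since $\R^d$ is connected, $G=\R^d\times\mathcal V$ for a nonempty set $\mathcal V$ of velocities. Let $\theta\in\mathcal V$ and let $i$ be any index. As $U$ tends to infinity in the direction $\theta_ie_i$, there is an $x$ with $\lambda_i(x,\theta)\ge\theta_i\partial_iU(x)>0$. Lemma~\ref{lem:small}(b) then gives $F_i\theta\in\mathcal V$. Hence $G=E$.

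Every compact set is thus covered by finitely many good sets. Since $|f_t-a_t|\le C$ and $\pi$ is tight, $f_t-a_t\to0$ in $L^2(\pi)$. Finally $\pi(f_t)=1$ forces $a_t\to1$.
\end{proof}

\subsection{Putting the pieces together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $z\in E$ and $\eps\in(0,1)$. By Proposition~\ref{prop:flip} there is a $T$ such that the measure $\P_z[Z_T\in\cdot\,,\ I_T=\{1,\dots,d\}]$ has mass greater than $1-\eps$. By Lemma~\ref{lem:ac} it has a density with respect to $\pi$. Truncating this density at a high level and normalising, we can write
\[
P_T(z,\cdot)=(1-\eps)f_0\pi+\eps\mu,
\]
where $f_0$ is a bounded probability density and $\mu$ is a probability measure. Then
\[
\|P_{T+t}(z,\cdot)-\pi\|_{\mathrm{TV}}\le\pi(|f_t-1|)+\eps .
\]
The first term tends to $0$ by Proposition~\ref{prop:L2}, and $\eps$ is arbitrary.
\end{proof}

\section{Exponential ergodicity and other consequences}\label{sec:cons}

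\subsection{Lyapunov function}

For Corollary~\ref{cor:exp} we use the same drift criterion and Lyapunov function as \cite{BRZ}. A function $V$ that is $\mathcal C^1$ in $x$ lies in the domain of the extended generator \cite[Theorem 26.14]{Davis}, and
\[
LV(x,\theta)=\langle\theta,\nabla_xV(x,\theta)\rangle+\sum_i\lambda_i(x,\theta)\bigl(V(x,F_i\theta)-V(x,\theta)\bigr).
\]

\begin{theorem}[{Drift criterion, \cite[Theorem 5.2]{DMT} and \cite[Theorem 4.3]{GM}}]\label{thm:drift}
Suppose the process is positive Harris recurrent with invariant law $\pi$. Suppose it is aperiodic: there are a small set $W_0$ with $\pi(W_0)>0$ and a time $T$ such that $P_t(z,W_0)>0$ for all $z\in W_0$ and $t\ge T$. Suppose that $V\ge1$ satisfies $LV\le-V+b\1_K$ for a constant $b$ and a closed small set $K$. Then $\|P_t(z,\cdot)-\pi\|_{\mathrm{TV}}\le CV(z)e^{-ct}$ for some $C,c>0$. If also $\pi(V^2)<\infty$, the functional central limit theorem holds, from any initial law, for every measurable $g$ such that $g/V$ is bounded.
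\end{theorem}

The function $V$ below and the estimate of $LV$ are those of \cite[Lemma 11]{BRZ}; we include the computation for completeness. The first assertion of the lemma is what allows us to apply Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:lyap}
Assume Growth Condition~\ref{gc3}. Then $U(x)\ge|x|-c'$ for some constant $c'$. If moreover $\gamma_i\le\bar\gamma<\infty$ for all $i$, then for each $\alpha\in(0,1)$ there is a continuous $V\ge1$ such that $V=e^{(\alpha+o(1))U}$ as $|x|\to\infty$ and $LV\le-V+b\1_K$, with $b$ constant and $K$ compact.
\end{lemma}

\begin{proof}
The growth condition gives $|\nabla U|\to\infty$ and $|U|\to\infty$. Since $U$ is continuous and $e^{-U}$ is integrable, $U\to+\infty$. Choose $r$ such that $|\nabla U(y)|>1$ for $|y|>r$. Given $x$, let $y$ minimise $U(y)+|y-x|$, as in Ekeland's variational principle. Then $|\nabla U(y)|\le1$, so $|y|\le r$ and $U(x)\ge U(y)+|y-x|\ge\min U+|x|-r$.

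Take $\delta>0$ with $\delta\bar\gamma<\alpha$. Let $\phi(a)=\frac12\operatorname{sign}(a)\ln(1+\delta|a|)$, a $\mathcal C^1$ function with $0<\phi'\le\delta/2$. Put $a_i=\theta_i\partial_iU(x)$ and $V=\exp(\alpha U+\sum_i\phi(a_i))$. Since $|\nabla U|=o(U)$, we have $V=e^{(\alpha+o(1))U}$, and after multiplication by a constant $V\ge1$. Moreover
\[
\frac{LV}{V}=\sum_i\Bigl[\alpha a_i+\bigl(\gamma_i+(a_i)_+\bigr)\bigl(e^{-2\phi(a_i)}-1\bigr)\Bigr]+\sum_{i,j}\theta_i\theta_j\,\phi'(a_j)\,\partial_{ij}U .
\]
The square bracket is at most $-(1-\alpha)a_i+1/\delta$ if $a_i\ge0$, and at most $-(\alpha-\delta\bar\gamma)|a_i|$ if $a_i<0$. The last sum is $o(|\nabla U|)$. Hence $LV/V\to-\infty$, and $LV$ is bounded on compact sets.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:lln}]
The argument is standard. Let $\Gamma$ be a shift-invariant event and $h(z)=\P_z[\Gamma]$. Then $h=P_th\to\pi(h)$ pointwise by Theorem~\ref{thm:main}, so $h$ is constant. The martingale $h(Z_t)$ converges to $\1_\Gamma$, so the constant is $0$ or $1$. The stationary process is therefore ergodic. By Birkhoff's theorem it gives probability one to the shift-invariant event that, for some integer $n$, $g(Z_s)$ is locally integrable on $[n,\infty)$ and $T^{-1}\int_n^Tg(Z_s)\,ds\to\pi(g)$. This event then has probability one under every $\P_z$. Taking $g=\1_A$ shows that, from any state, the process almost surely spends infinite time in $A$ whenever $\pi(A)>0$. This is Harris recurrence, and it is positive because $\pi$ is finite.
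\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reach}]
The sublevel sets of $U$ are bounded, so there is a $\psi\in\mathcal C^1(\R)$ with $\psi'>0$ and $\psi(U(x))\ge|x|$. The $i$th canonical rate of $\psi\circ U$ is positive only where $\lambda_i$ is. We may therefore assume that Growth Condition~\ref{gc2} holds and that the rates are canonical. In that case $w^*=w$ in \eqref{eq:reversal}.

Let $z,z'\in E$. As in the proof of Lemma~\ref{lem:small}(a), the end points of the controls admissible from $Rz'$ include a nonempty open set $O$. By \eqref{eq:reversal}, from each point of $RO$ an admissible control leads to $z'$. By Theorem~\ref{thm:main}, $P_t(z,RO)>0$ for large $t$, so an admissible control leads from $z$ into $RO$. Concatenate the two controls.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
By Lemma~\ref{lem:lyap}, Growth Condition~\ref{gc2} holds, so Corollary~\ref{cor:lln} gives positive Harris recurrence. Fix a nonempty small open set $W_0$. If $P_s(z,\cdot)\ge\nu\ne0$ on a set $W$, then by Theorem~\ref{thm:main}
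\[
\inf_{z\in W}P_{s+t}(z,W_0)\ge\nu P_t(W_0)\longrightarrow\nu(E)\,\pi(W_0)>0 .
\]
Taking $W=W_0$ gives aperiodicity. A compact set $K$ is covered by finitely many small open sets, so $\inf_{z\in K}P_t(z,W_0)>0$ for large $t$, and $K$ is small.

Now take $V$ from Lemma~\ref{lem:lyap} with $\beta<\alpha<1/2$. Then $g/V$ is bounded, and $\pi(V^2)<\infty$ because $U$ grows at least linearly. Theorem~\ref{thm:drift} gives both conclusions.
\end{proof}

\end{document}
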